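# Gaussian SVMs Are Local: The Price of Spatial Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines (SVMs) for large data sets are often trained separately on the cells of a partition of the input space. The usual justification is that local and global SVMs obey the same upper bound on the risk. We compare the estimators themselves. For a Gaussian kernel of width $\gamma$, regularization parameter $\lambda$ and a convex 1-Lipschitz loss, all samples farther than $\rho$ from a point together change the SVM at that point by at most $15\lambda^{-1}\exp(-(\rho/\gamma)^{2/3}/9)$. This holds for every data set in every dimension, and the exponent $2/3$ is optimal, already for the hinge loss in the plane. Hence cells enlarged by a polylogarithmic number of kernel widths reproduce the global SVM uniformly. For disjoint, randomly shifted cubes of side $r$, the expected difference of the two hinge risks is smaller than the known learning rate by the factor $\gamma/r$, up to logarithms. We also obtain nearly minimax supremum norm rates for global SVMs, and a decay bound with the optimal constant for inverses of regularized Gaussian kernel matrices.

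## 1 Introduction

Training a kernel machine on $n$ samples involves an $n\times n$ matrix. Common ways around it are the Nyström method (Williams and Seeger, 2001), random features (Rahimi and Recht, 2008), and spatial decompositions, which go back to Bottou and Vapnik (1992). A spatial decomposition trains one SVM per cell and sends each test point to the SVM of its cell. Thomann et al. (2017) showed that this scales to tens of millions of samples, and asked how much test accuracy is lost.

Their theoretical answer, following Meister and Steinwart (2016), is a learning rate for local SVMs that matches the known rate for global ones. Later work gave faster rates under refined margin conditions (Blaschzyk and Steinwart, 2022), data-dependent partitions (Hamm and Steinwart, 2021; Carratino et al., 2021), and consistency for general regions (Köhler, 2023). None of these results says that a local SVM is as good as the global SVM on the problem at hand. Both may beat their common upper bound by different amounts, and the toy example of Thomann et al. does converge faster than their bound.

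Direct comparisons are scarce. Hsieh et al. (2014) bound the distance between the dual solutions in terms of the sum of all kernel values between different cells, divided by the smallest eigenvalue of the kernel matrix. This is large unless the cells are well separated. Zakai and Ritov (2009) show that consistent methods are localizable, in an asymptotic and averaged sense.

The decay of the kernel does not settle the matter. The coefficients of an SVM solve one coupled problem, so a perturbation can travel along a chain of support vectors. We will see that it can travel polynomially far even for a compactly supported kernel. General decay estimates for linear systems (Demko et al., 1984) give a length proportional to the square root of the condition number, here $\lambda^{-1/2}$, and do not cover nonsmooth losses. Sharper information is available for least squares with uniformly spread inputs (Sollich and Williams, 2005). For noiseless interpolation, the Gaussian kernel is a standard example in which nearby observations fail to screen off distant ones (Stein, 2011; Karvonen and Oates, 2026).

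In this work we prove that regularized Gaussian SVMs are nevertheless local. In the worst case their range has exact order $\gamma\log^{3/2}(1/\lambda)$. The upper bound involves neither the sample size nor the dimension, and assumes nothing about the data.

Section 2 describes the estimators and Section 3 states the results. Section 4 gives the example that shows optimality. The proofs are in the appendices.

## 2 The local SVM approach with halos

Let $E$ be a separable real Hilbert space, for example $\mathbb R^d$, with closed balls $B(x,\rho)$. Let $H_\gamma$ be the reproducing kernel Hilbert space over $E$ of
$$k_\gamma(x,x')=\exp(-\gamma^{-2}\|x-x'\|^2).$$
Let $Y\subset\mathbb R$ be closed. The loss $L:Y\times\mathbb R\to[0,\infty)$ is measurable, convex in its second argument, and satisfies $L(y,0)\le1$. For $\lambda\in(0,1]$ and a measure $\mu$ on $E\times Y$ of mass at most one, define
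$$f_\mu:=\operatorname*{arg\,min}_{f\in H_\gamma}\ \lambda\|f\|_{H_\gamma}^2+\int L(y,f(x))\,d\mu(x,y).\tag{1}$$
Comparison with $f=0$ gives $\|f_\mu\|_\infty\le\|f_\mu\|_{H_\gamma}\le\lambda^{-1/2}$. We assume that the functions $L(y,\cdot)$ have a common Lipschitz constant $c_L\ge1$ on $[-\lambda^{-1/2},\lambda^{-1/2}]$. For $Y\subset[-1,1]$ one can take $c_L=1$ for the hinge loss $\max\{0,1-yt\}$, the logistic loss and the pinball loss, and $c_L=4\lambda^{-1/2}$ for least squares.

We identify a data set $D\in(X\times Y)^n$, where $X\subset E$, with its empirical measure. Thus $f_D$ is the global SVM. We write $D_S$ for the restriction of $D$ to $S\times Y$, in which each sample keeps the weight $1/n$.

Given a partition $(A_j)_{j=1,\dots,m}$ of $X$ and $\rho\ge0$, we call $A_j^\rho:=\bigcup_{x\in A_j}B(x,\rho)$ the halo of $A_j$. The local SVM trains on halos and predicts on cells:
$$f_D^\rho:=\sum_{j=1}^m\mathbf 1_{A_j}\,f_{D_{A_j^\rho}}.$$
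For $\rho=0$ this is the estimator of Thomann et al. (2017), with the same parameters on all cells.

Halos are inexpensive. For cubes of side $r\ge\rho$, each halo meets at most $3^d$ cells. For the Voronoi cells of an $r$-separated $r$-net of $X$ with $r\ge\rho$, it meets at most $c_X^3$ cells, where $c_X$ is the doubling constant of $X$. In both cases the largest subproblem grows by a constant factor, and each test point still uses a single model.

## 3 Locality inequality and risk bounds

Our main result is the following deterministic inequality.

**Theorem 3.1.** *Let $x\in E$ and $\rho>0$. If two measures $\mu,\nu$ of mass at most one agree on $B(x,\rho)\times Y$, then*
$$|f_\mu(x)-f_\nu(x)|\le\frac{15\,c_L}{\lambda}\exp\Big(-\frac19\Big(\frac\rho\gamma\Big)^{2/3}\Big).$$

The main idea is as follows. At a sample shared by both problems, convexity forces the coefficient and the function value to move in opposite directions. This sign condition survives multiplication by any nonnegative weight. The Gaussian kernel, in turn, remains almost positive definite when multiplied by a slowly varying weight (Lemma B.1). Together, these facts bound the influence of one distant sample. Replacing all distant data by a small random subsample then removes the dependence on sample size and dimension.

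Weighted estimates of this type are due to Combes and Thomas (1973) and Agmon (1982). Lemma B.1 is in the spirit of the wave packet proof of Gårding's inequality by Córdoba and Fefferman (1978). The subsampling is Maurey's argument, see Pisier (1981).

Since $E$ may be infinite-dimensional, the theorem also applies to kernels of the form $\exp(-\|\Psi(x)-\Psi(x')\|^2)$, with distances measured through $\Psi$. By Schoenberg (1938), these include $\exp(-\|x-x'\|^p)$ for $0<p\le2$.

For $\varepsilon\in(0,1]$ we set
$$\rho_\varepsilon:=27\,\gamma\,\log^{3/2}\frac{15\,c_L}{\lambda\varepsilon}.$$
If $x\in A_j$, then $D$ and $D_{A_j^\rho}$ agree on $B(x,\rho)\times Y$. This proves:

**Corollary 3.2.** *For every data set, every partition, which may depend on the data, and every $\rho\ge\rho_\varepsilon$,*
$$\sup_{x\in X}|f_D^\rho(x)-f_D(x)|\le\varepsilon.$$

In particular, the two hinge risks differ by at most $\varepsilon$ under every test distribution, and the predicted labels agree wherever $|f_D|>\varepsilon$. Upper and lower bounds for the hinge risk therefore pass from either estimator to the other. If the parameters are chosen cell by cell, each local model reproduces on its cell the global SVM with that cell's parameters.

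Next we consider disjoint cells. Let $X=[-1,1]^d$ and $Y=\{-1,1\}$, and let $D$ be drawn from $P^n$. Put $\eta(x)=P(y=1|x)$, $X_1=\{\eta>1/2\}$ and $X_{-1}=\{\eta<1/2\}$. Let $\Delta_\eta(x)=\operatorname{dist}(x,X_{\mp1})$ for $x\in X_{\pm1}$, and $\Delta_\eta(x)=0$ otherwise. Following Steinwart and Christmann (2008, Chapter 8), $P$ has margin-noise exponent $\beta>0$ and noise exponent $q\in[0,\infty)$ if, for some $c$ and all $t>0$,
$$\int_{\{\Delta_\eta<t\}}|2\eta-1|\,dP_X\le ct^\beta,\qquad P_X(|2\eta-1|<t)\le ct^q.\tag{2}$$
We write $\mathcal R_{L,P}(f)=\int L(y,f(x))\,dP$, and $\bar f$ for $f$ clipped to $[-1,1]$.

**Theorem 3.3.** *Let $L$ be the hinge loss, assume (2), and fix $b\ge1$. Partition $X$ by a grid of cubes of side $r$, shifted uniformly at random and independently of $D$. There are $C$ and $n_0$, depending only on $b,c,d,\beta,q$, such that for $n\ge n_0$, $\lambda\ge n^{-b}$ and $n^{-1/d}\le\gamma\le r\le1$,*
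$$\mathbb E\,\big|\mathcal R_{L,P}(\bar f_D^{\,0})-\mathcal R_{L,P}(\bar f_D)\big|\le(\log n)^C\,\frac\gamma r\,\Big(\lambda\gamma^{-d}+\gamma^\beta+(n\gamma^d)^{-\frac{q+1}{q+2}}\Big).$$

Thomann et al. take $\gamma\asymp n^{-\kappa}$ with $\kappa=\frac{q+1}{\beta(q+2)+d(q+1)}$, cells of size $r\asymp n^{-\nu}$ with $\nu\le\kappa$, and $\lambda\asymp r^d\gamma^{\beta+d}$. They obtain essentially the rate $n^{-\beta\kappa}$. For these parameters Theorem 3.3 gives $n^{-\beta\kappa-(\kappa-\nu)}$, up to logarithms. Whenever $\nu<\kappa$, the price of decomposing is thus of strictly lower order than that rate.

Locality also gives new information about the global SVM, because it can now be analyzed on one small ball at a time. We use the following assumption.

**(A)** $X\subset\mathbb R^d$ is compact and convex with nonempty interior, and $U=X\cap B(x_0,2r_0)$ for some $x_0\in X$ and $r_0>0$. On $U$, the marginal $P_X$ has a density bounded away from zero and infinity. There are $c\ge1$, $\alpha>0$ and a compactly supported $f^*$ in the Hölder space $C^\alpha(\mathbb R^d)$ such that, for $x\in U$ and $|t|\le1$,
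$$c^{-1}t^2\le\mathbb E\big[L(y,f^*(x)+t)-L(y,f^*(x))\,\big|\,x\big]\le ct^2.$$
Moreover, each $L(y,\cdot)$ is $c(1+a)$-Lipschitz on $[-a,a]$ for all $a>0$.

This covers least squares with bounded labels, logistic regression with $\eta$ bounded away from 0 and 1, and quantile regression with bounded labels whose conditional densities are bounded, and bounded below near the quantile. Nothing is assumed about $P$ on $X\setminus U$.

**Theorem 3.4.** *Assume (A), and let $\lambda=1/n$ and $\gamma=n^{-1/(2\alpha+d)}$. There are $C$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-1/n$,*
$$\sup_{x\in X\cap B(x_0,r_0)}|f_D(x)-f^*(x)|\le(\log n)^C\,n^{-\frac\alpha{2\alpha+d}}.$$

For regression this is the minimax rate up to logarithms (Stone, 1982). Eberts and Steinwart (2013) obtained essentially this rate with the same parameters, but in $L_2$ and under global assumptions.

Finally, least squares SVMs solve a linear system. Here the decay is exponential, and we can identify the best constant.

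**Theorem 3.5.** *Let $x_1,\dots,x_n\in E$, $K=(k_\gamma(x_i,x_j))_{i,j}$ and $\lambda\in(0,1]$. Then, for all $i,j$,*
$$\big|\big((K+n\lambda I)^{-1}\big)_{ij}\big|\le\frac2{n\lambda}\exp\Big(-\frac\pi2\cdot\frac{\|x_i-x_j\|}{\gamma\sqrt{\log(4/\lambda)}}\Big).$$
*The constant $\pi/2$ cannot be increased, even for $E=\mathbb R$ and small $\lambda$.*

The matrix in question is also the precision matrix of noisy observations of a Gaussian process with covariance $k_\gamma$. Its decay length grows like the square root of $\log(1/\lambda)$, where condition number estimates give a power of $1/\lambda$.

## 4 Toy Example

Let $E=\mathbb R^2$, let $L$ be the hinge loss, and rescale so that $\gamma=1$. For an integer $\ell\ge2$ put $h=1/(4\sqrt\ell)$ and $N=8\ell^2$. Consider the two rows of sites $(jh,\pm\frac12)$, $j=0,\dots,N$.

For $j<N$, give the upper site the value $1$ and the lower site the value $-1$. Give both sites with $j=N$ a common value $\varsigma\in\{-1,1\}$. At a site with value $v$ place three samples, with labels $v,v,-v$. Call this data set $D^\varsigma$, and let $x=(-\ell h,0)$.

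**Theorem 4.1.** *The data sets $D^{1}$ and $D^{-1}$ agree on $B(x,2\ell^{3/2})\times Y$. If $\lambda\le e^{-45\ell}$, then one of $f_{D^1}(x)$ and $f_{D^{-1}}(x)$ is at least $1$, and the other is at most $-1$.*

A rule that sees only this ball therefore predicts a different label than the global SVM on one of the two data sets. Replicating the samples leaves (1) unchanged, so $n$ can be arbitrarily large.

Now take $\ell=\lfloor\log(1/\lambda)/45\rfloor$. Together with Corollary 3.2, this shows that for $\lambda\le\varepsilon<1$ and $\lambda\to0$, the smallest halo radius that guarantees accuracy $\varepsilon$ has exact order $\gamma\log^{3/2}(1/\lambda)$ in every dimension at least two. In particular, the exponent $2/3$ in Theorem 3.1 is optimal. The kernel itself is already negligible at distance of order $\gamma\log^{1/2}(1/\lambda)$.

For contrast, consider the kernel $\max\{0,1-|x-x'|\}$ on $\mathbb R$, with sites $j/2$, $j=0,\dots,N$, and three samples per site as above. The kernel matrix is tridiagonal, with smallest eigenvalue $1-\cos\frac\pi{N+2}$. For $\lambda=N^{-4}$ and large $N$, the SVM interpolates the site values, by the argument used for Theorem 4.1. Flipping the last value changes the $j$-th coefficient by $\pm4(j+1)/(N+2)$, and hence the prediction at $-1/2$ by $2/(N+2)$. An effect of order $\lambda^{1/4}$ thus travels a distance of order $\lambda^{-1/4}$, although the kernel has compact support.

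## 5 Conclusion

A Gaussian SVM is a local rule whose worst-case range has order $\gamma\log^{3/2}(1/\lambda)$. With halos of this size, a spatial decomposition reproduces it on every data set. Without halos, the two estimators differ appreciably only near cell boundaries.

The constants in Theorem 3.1 are too large to serve as tuning advice, and the bound is informative only when the data extend over many kernel widths. Like Thomann et al., we have treated SVMs without an offset, which would couple all cells.

## References

- S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.
- I. Blaschzyk and I. Steinwart. Improved classification rates for localized SVMs. *JMLR* 23, 2022.
- L. Bottou and V. Vapnik. Local learning algorithms. *Neural Comput.* 4, 1992.
- L. Carratino, S. Vigogna, D. Calandriello and L. Rosasco. ParK: Sound and efficient kernel ridge regression by feature space partitions. arXiv:2106.12231, 2021.
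- J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
- A. Córdoba and C. Fefferman. Wave packets and Fourier integral operators. *Comm. PDE* 3, 1978.
- S. Demko, W. Moss and P. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
- M. Eberts and I. Steinwart. Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.* 7, 2013.
- T. Hamm and I. Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. arXiv:2107.07750, 2021.
- C.-J. Hsieh, S. Si and I. Dhillon. A divide-and-conquer solver for kernel support vector machines. *ICML*, 2014.
- T. Karvonen and C. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.
- H. Köhler. Lp- and risk consistency of localized SVMs. arXiv:2305.09385, 2023.
- M. Meister and I. Steinwart. Optimal learning rates for localized SVMs. *JMLR* 17, 2016.
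- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Sém. Anal. Fonct.*, 1981.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS 20*, 2008.
- I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. AMS* 44, 1938.
- P. Sollich and C. Williams. Using the equivalent kernel to understand Gaussian process regression. *NIPS 17*, 2005.
- M. Stein. When does the screening effect hold? *Ann. Statist.* 39, 2011.
- I. Steinwart and A. Christmann. *Support Vector Machines.* Springer, 2008.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.
- P. Thomann, I. Blaschzyk, M. Meister and I. Steinwart. Spatial decompositions for large scale SVMs. *AISTATS*, 2017. arXiv:1612.00374.
- C. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NIPS 13*, 2001.

## A Proofs

In the proofs of Theorems 3.3 and 3.4, $a\lesssim a'$ means $a\le(\log n)^Ca'$ for $n\ge n_0$, with $C$ and $n_0$ depending only on the fixed data of the theorem. We write $G_\gamma$ for the density of $\mathcal N(0,\gamma^2I_d/4)$.

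### Proof of Theorem 3.1

After translating and rescaling, the test point is $0$ and $\gamma=\sqrt2$. Write $k=k_\gamma$, $H=H_\gamma$, $M=c_L/(2\lambda)$ and $a=(\rho/\gamma)^{2/3}$, so that $\rho^2=2a^3$.

Continue $L(y,\cdot)$ linearly outside $[-\lambda^{-1/2},\lambda^{-1/2}]$, with slope $-c_L$ on the left and $c_L$ on the right. The new loss is nonnegative, convex and $c_L$-Lipschitz. The minimizers for both losses lie in the ball of radius $\lambda^{-1/2}$ in $H$, where the objectives agree. So we may use the new loss.

*Step 1: the solution map.* Let $\mu_0$ be the common restriction of $\mu$ and $\nu$ to $B(0,\rho)\times Y$. For $g\in H$ let $T(g)$ minimize $\lambda\|f-g\|_H^2+\int L(y,f(x))\,d\mu_0$.

The general representer theorem (Steinwart and Christmann, 2008, Theorem 5.8), applied to the loss $L(y,g(x)+t)$, states that $f=T(g)$ satisfies
$$f=g-\frac1{2\lambda}\int h(x,y)\,k(x,\cdot)\,d\mu_0,\qquad h(x,y)\in\partial L(y,f(x)),\tag{3}$$
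for some measurable $h$. Here $\partial$ is the subdifferential in the second argument, so $|h|\le c_L$. Conversely, (3) makes $0$ a subgradient of the objective and hence implies $f=T(g)$.

The same representation with $g=0$ and $\mu$ in place of $\mu_0$ holds for $f_\mu$. It gives $|f_\mu(0)|\le M$, and likewise $|f_\nu(0)|\le M$. This proves the theorem for $a<1$, so assume $a\ge1$.

Let $g,g'\in H$ have the functions $h,h'$ in (3), and put $u=T(g')-T(g)$. Monotonicity of subdifferentials gives
$$u=g'-g-\frac1{2\lambda}\int(h'-h)\,k(x,\cdot)\,d\mu_0,\qquad(h'-h)(x,y)\,u(x)\ge0.\tag{4}$$
Taking the inner product with $u$ yields $\|u\|_H\le\|g'-g\|_H$. Thus $T$ is 1-Lipschitz.

*Step 2: one distant source.* We claim that for all $g\in H$, $\|z\|>\rho$ and $|b|\le M$,
$$\big|T(g+b\,k(z,\cdot))(0)-T(g)(0)\big|\le7Me^{-a/3}.\tag{5}$$
Take $g'=g+b\,k(z,\cdot)$ in (4). Then $u=\int k(x,\cdot)\,d\sigma(x)$, where the signed measure $\sigma$ on $E$ is defined by
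$$\int\varphi\,d\sigma=b\,\varphi(z)-\frac1{2\lambda}\int(h'-h)(x,y)\,\varphi(x)\,d\mu_0.$$
Its total variation is at most $3M$. Moreover, $|u(z)|\le\|u\|_H\le M$.

Apply Lemma B.1 with $e=z/\|z\|$ and $\tau=1/(2a)$. The weight $w$ of that lemma satisfies $w(z)\le\exp(-\frac32\tau^2\rho^2)=e^{-3a/4}$. Since $w\ge0$, the sign condition in (4) gives
$$\int wu\,d\sigma\le b\,w(z)u(z)\le M^2e^{-3a/4}.$$
The lemma now yields
$$\tfrac25u(0)^2\le M^2e^{-3a/4}+18M^2e^{-2a/3}\le19M^2e^{-2a/3},$$
which implies (5).

*Step 3: all distant sources.* Let $\mu_1=\mu-\mu_0$. If $\mu_1=0$, then $f_\mu=T(0)$. Otherwise write $f_\mu=-\frac1{2\lambda}\int h\,k(x,\cdot)\,d\mu$ as in Step 1, and set
$$g=-\frac1{2\lambda}\int h\,k(x,\cdot)\,d\mu_1.$$
Then $f_\mu$ satisfies (3), so $f_\mu=T(g)$.

Normalizing $\mu_1$ exhibits $g$ as the mean of a random element $b\,k(z,\cdot)$ with $|b|\le M$ and $\|z\|>\rho$. The average of $N$ independent copies has expected squared distance at most $M^2/N$ from $g$. Hence there is $g_N=\sum_{i=1}^Nb_i\,k(z_i,\cdot)$ with $|b_i|\le M$, $\|z_i\|>\rho$ and $\|g-g_N\|_H\le M/\sqrt N$.

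Add the terms of $g_N$ one at a time, using (5), and then use that $T$ is 1-Lipschitz. With $N=\lceil e^{2a/9}\rceil\le2e^{2a/9}$ we obtain
$$|f_\mu(0)-T(0)(0)|\le7NMe^{-a/3}+M/\sqrt N\le15Me^{-a/9}.$$
The same bound holds for $\nu$, and $30M=15c_L/\lambda$. ∎

### Proof of Theorem 3.3

Let $\rho=\rho_\varepsilon$ for $\varepsilon=n^{-2}$, so that $\rho\asymp\gamma\log^{3/2}n$. Put $g=2\eta-1$, $f^*=\operatorname{sign}g$ and $t=(n\gamma^d)^{-1/(q+2)}\le1$. Define
$$\mathcal E_S(f)=\int_S|g|\,|\bar f-f^*|\,dP_X.$$
Since $L(y,s)=1-ys$ for $|s|\le1$, the excess risk of $\bar f$ equals $\mathcal E_X(f)$.

*Step 1: small sets.* Let $S\subset X$ be a fixed measurable set contained in a ball of radius $2\sqrt d\,\rho$. We claim that
$$\mathbb E\,\mathcal E_S(f_{D_S})\lesssim V(S):=\lambda+\frac1{nt}+\int_{S\cap\{\Delta_\eta<\rho\}}|g|\,dP_X+t\,p_S,\tag{6}$$
where $p_S=P_X(S\cap\{|g|<t\})$.

Enlarge the radius of the ball by $\rho$. On the larger ball put $\varphi=1$ where $\operatorname{dist}(\cdot,X_1)\le\operatorname{dist}(\cdot,X_{-1})$, and $\varphi=-1$ elsewhere. Outside it put $\varphi=0$. Then $f_0=G_\gamma*\varphi$ satisfies $|f_0|\le1$, and $\|f_0\|_{H_\gamma}\lesssim1$ by Lemma B.2.

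If $x\in S$ and $\Delta_\eta(x)\ge\rho$, then $\varphi=f^*(x)$ on the open ball of radius $\rho/2$ about $x$. A Gaussian tail bound gives $|f_0(x)-f^*(x)|\le1/n$. Thus $\mathcal E_S(f_0)\le2V(S)$.

Let $h_f(x,y)=\mathbf 1_S(x)\,y\,(f^*(x)-\bar f(x))$. Then $|h_f|\le2$ and $\mathbb E_Ph_f=\mathcal E_S(f)$. Splitting $S$ according to whether $|g|\ge t$ gives
$$\mathbb E_Ph_f^2\le\frac2t\big(\mathcal E_S(f)+2tp_S\big).$$
By Lemma B.2, the ball of radius $\lambda^{-1/2}$ in $H_\gamma$ has an $n^{-2}$-net $\mathcal N$ in the supremum norm on $S$ with $\Lambda:=\log(n|\mathcal N|)\lesssim1$. Apply Bernstein's inequality on $\mathcal N$ and then the arithmetic-geometric mean inequality. With probability at least $1-1/n$, every $f$ in this ball satisfies
$$\tfrac12\mathcal E_S(f)\le\mathbb E_Dh_f+tp_S+C\Lambda/(nt).$$
For $f=f_{D_S}$ we have $\mathbb E_Dh_f\le\lambda\|f_0\|_{H_\gamma}^2+\mathbb E_Dh_{f_0}$, by optimality and because clipping does not increase the loss. Taking expectations proves (6), since the exceptional event contributes $O(1/n)$.

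*Step 2: summation.* Tile $X$ by $O(\gamma^{-d})$ fixed congruent cubes $Q$ with side in $[\gamma/2,\gamma]$. Let $Q^+$ consist of the points of $X$ within $\ell_\infty$-distance $\rho$ of $Q$. Call $Q$ cut if $Q^+$ meets more than one cell. This has probability at most $d(\gamma+2\rho)/r\lesssim\gamma/r$.

By Theorem 3.1, $|f_D^0-f_D|\le n^{-2}$ on every uncut $Q$. On a cut $Q$, the same theorem shows that $f_D$ is within $n^{-2}$ of $f_{D_{Q^+}}$. It also shows that $f_D^0$ is within $n^{-2}$ of $f_{D_{Q^+\cap A}}$ on $Q\cap A$, for each of the at most $2^d$ cells $A$ meeting $Q$. Therefore
$$|\mathcal E_X(f_D^0)-\mathcal E_X(f_D)|\le\frac2{n^2}+\sum_{Q\text{ cut}}\Big(\mathcal E_{Q^+}(f_{D_{Q^+}})+\sum_A\mathcal E_{Q^+\cap A}(f_{D_{Q^+\cap A}})\Big).$$
Take the expectation over $D$, using (6) and the monotonicity of $V$, and then over the shift. The result is $\lesssim n^{-2}+\frac\gamma r\sum_QV(Q^+)$.

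Each point lies in $\lesssim1$ of the sets $Q^+$, so (2) gives
$$\sum_QV(Q^+)\lesssim\lambda\gamma^{-d}+\frac1{n\gamma^dt}+\gamma^\beta+t^{q+1}.$$
Finally, $1/(n\gamma^dt)=t^{q+1}$ and $n^{-2}\le\frac\gamma r\,t^{q+1}$. ∎

### Proof of Theorem 3.4

Let $\rho=\rho_{1/n}\asymp\gamma\log^{3/2}n$. Cover $X\cap B(x_0,r_0)$ by $O(n)$ balls $B(x,\rho)$ with centers in this set. Fix one of them, and let $S=X\cap B(x,2\rho)$, which lies in $U$ for large $n$.

By Theorem 3.1, $|f_D-f_{D_S}|\le1/n$ on $X\cap B(x,\rho)$. It therefore suffices to show $\sup_S|f_{D_S}-f^*|\lesssim\gamma^\alpha$ with probability at least $1-n^{-3}$. By convexity of $X$, the volume of $S$ satisfies $|S|\gtrsim\gamma^d$, so $1/n\lesssim|S|\gamma^{2\alpha}$.

Following Eberts and Steinwart (2013), fix an integer $s>\alpha$ and put
$$f_0=\sum_{j=1}^s(-1)^{j-1}\binom sj\,G_{j\gamma}*\big(f^*\mathbf 1_{B(x,3\rho)}\big).$$
Without the indicator, $f_0-f^*$ would be, up to sign, the mean of the $s$-th difference of $f^*$ with a step drawn from $G_\gamma$. This is $O(\gamma^\alpha)$. The indicator changes the values on $S$ by at most $1/n$. Hence $\sup_S|f_0-f^*|=O(\gamma^\alpha)$. Moreover, $\|f_0\|_{H_\gamma}\lesssim1$ by Lemma B.2.

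Let $t=\gamma^\alpha(\log n)^A$, with $A>0$ to be chosen. The logarithmic exponents hidden in $\lesssim$ below do not depend on $A$. Define
$$\mathcal V=\{v:\|v\|_{H_\gamma}\le n,\ \sup\nolimits_S|v|=t\},$$
$$\Gamma(v)=\int\big(L(y,f_0(z)+v(z))-L(y,f_0(z))\big)\,dD_S(z,y).$$

We first bound $\mathbb E\,\Gamma(v)$ from below for $v\in\mathcal V$. By Lemma B.2, $v$ is within $n^{-2}$ on $S$ of a polynomial $Q$ of degree less than $p$, where $p\lesssim1$. Let $z$ maximize $|Q|$ on $S$. Markov's inequality for polynomials, applied along segments starting at $z$, gives $|Q|\ge|Q(z)|/2$ on $z+(S-z)/(4p^2)\subset S$. Hence $\int_Sv^2\gtrsim|S|t^2$. By (A),
$$|S|t^2\lesssim\mathbb E\,\Gamma(v)+C|S|\gamma^{2\alpha}.$$

Next, the integrand of $\Gamma(v)$ is $O(t)$, and $P_X(S)=O(|S|)$. Apply Bernstein's inequality on an $n^{-2}$-net of $\mathcal V$ from Lemma B.2. With probability at least $1-n^{-3}$,
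$$\sup_{v\in\mathcal V}|\Gamma(v)-\mathbb E\,\Gamma(v)|\lesssim t\sqrt{|S|/n}+t/n\lesssim|S|\,t\,\gamma^\alpha.$$

Suppose that this event occurs and that $\sup_S|f_{D_S}-f_0|>t$. Then $v=\theta(f_{D_S}-f_0)$ belongs to $\mathcal V$ for some $\theta\in(0,1)$. By convexity, the objective for $D_S$ is no larger at $f_0+v$ than at $f_0$. Thus
$$\Gamma(v)\le\lambda\|f_0\|_{H_\gamma}^2\lesssim|S|\gamma^{2\alpha}.$$
The last three displays give $t^2\lesssim t\gamma^\alpha+\gamma^{2\alpha}$. This is false for a sufficiently large $A$ and all large $n$. ∎

### Proof of Theorem 3.5

Let $\gamma=1$. For a unit vector $e$ write $x_l=t_le+x_l^\perp$ with $x_l^\perp\perp e$. For $\kappa>0$ put $W=\operatorname{diag}(e^{\kappa t_l})$ and $A=WKW^{-1}$.

With $\xi\sim\mathcal N(0,2)$ we have $e^{\kappa s-s^2}=e^{\kappa^2/4}\,\mathbb E\,e^{\mathrm i\xi(s-\kappa/2)}$. Hence, for every real vector $v$,
$$v^\top Av=e^{\kappa^2/4}\,\mathbb E\Big[\cos(\kappa\xi/2)\,\Big\|\sum_lv_le^{\mathrm i\xi t_l}k_1(x_l^\perp,\cdot)\Big\|^2\Big],\tag{7}$$
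with the norm of the complexification of $H_1$. The squared norm is at most $n\|v\|^2$. The cosine is negative only if $|\xi|>\pi/\kappa$, which has probability at most $e^{-\pi^2/(4\kappa^2)}$.

Choose $\kappa=\pi/(2\sqrt{\log(4/\lambda)})$. Then $e^{\kappa^2/4}\le2$, and (7) gives $v^\top(A+n\lambda I)v\ge\frac12n\lambda\|v\|^2$. Therefore $\|(A+n\lambda I)^{-1}\|\le2/(n\lambda)$. The $(i,j)$ entry of this inverse is $e^{\kappa(t_i-t_j)}((K+n\lambda I)^{-1})_{ij}$. Choosing $e$ with $t_i-t_j=\|x_i-x_j\|$ proves the bound.

*Optimality.* Fix $\delta\in(0,1)$ and let $h\to0$. Take the points $0,h,\dots,Nh$ with $N=\lceil1/(\delta h^4)\rceil$, and use the notation of Lemma B.3. Form $A$ with $\kappa=(1-\delta^2)h$.

For $|\xi|\le\pi/h$ the cosine in (7) is at least $\delta^2$. By Parseval's identity, this range contributes at least $\delta^2\sqrt\pi\,h^{-1}\theta\|v\|^2$ to the expectation, where $\theta=e^{-\pi^2/(4h^2)}$. The negative contribution is at most $(N+1)e^{-\pi^2/(4\kappa^2)}\|v\|^2=o(\theta)\|v\|^2$. So for small $h$,
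$$v^\top Av\ge\theta\|v\|^2.$$
Let $e_0,e_N$ be the first and last standard basis vectors. Inserting $v=A^{-1}e_0$ and $v=A^{-\top}e_N$ shows that both have squared norm at most $\Pi/\theta$.

For $s>0$,
$$(A+sI)^{-1}=A^{-1}-sA^{-1}(I+sA^{-1})^{-1}A^{-1}.$$
The factor $(I+sA^{-1})^{-1}$ has norm at most one, because $v^\top A^{-1}v\ge0$. Also $|(A^{-1})_{N0}|=\omega^{\delta^2N}\Pi$. Hence
$$\big|((A+sI)^{-1})_{N0}\big|\ge\Pi\,\big(\omega^{\delta^2N}-s/\theta\big).$$
Choose $s=\theta\omega^{\delta^2N}/2$ and $\lambda=s/(N+1)$. Undoing the conjugation and using $\Pi\ge1$ gives $|((K+sI)^{-1})_{N0}|\ge\omega^N/2$.

As $h\to0$, both $h^2\log(1/s)$ and $h^2\log(4/\lambda)$ tend to $a:=\pi^2/4+\delta$, and $Nh^4\to1/\delta$. If the bound held with $c$ in place of $\pi/2$, taking logarithms would give $-1/\delta\le a-c/(\delta\sqrt a)$. That is, $c\le\sqrt a\,(1+\delta a)$. Letting $\delta\to0$ yields $c\le\pi/2$. ∎

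### Proof of Theorem 4.1

The last two sites are farther than $Nh=2\ell^{3/2}$ from $x$, which proves the first claim.

The kernel matrix of the sites is the Kronecker product of the matrix $K$ of Lemma B.3 with a $2\times2$ matrix whose eigenvalues are $1\pm e^{-1}$. Its smallest eigenvalue is therefore at least $\frac12e^{-4\pi^2\ell}\ge\frac12e^{-40\ell}$.

Let $f=\sum_za_zk_1(z,\cdot)$, with $z$ running over the sites, interpolate the site values. Since $n=6(N+1)$ and $N+1\le9\ell^2$,
$$2n\max_z|a_z|\le4n\sqrt{2(N+1)}\,e^{40\ell}\le918\,\ell^3e^{40\ell}\le e^{45\ell}.$$
Thus $|2\lambda na_z|\le1$ for all sites.

The three samples at a site with value $v$ contribute the loss $2(1-vt)_++(1+vt)_+$. Its subdifferential at $t=v$ is $[-1,1]$, which contains $-2\lambda na_z$. Hence $0$ is a subgradient of the objective in (1) at $f$, and $f=f_{D^\varsigma}$.

The values at the sites with $j<N$ are odd in the second coordinate, so they contribute nothing to $f(x)$. The values at the last two sites are even. With $u$ from Lemma B.3, this gives
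$$f(x)=\varsigma\,\frac{2e^{-1/4}}{1+e^{-1}}\,u(-\ell h),$$
and the fraction exceeds one.

For $1\le i<\ell$ we have $1-\omega^{2i}\le2ih^2\le1/8$ and $1-\omega^{2(N+i)}\ge1-e^{-\ell}\ge1/2$. Moreover, $\omega^{\ell^2+N}=e^{-9\ell/16}$. Lemma B.3 now gives $|u(-\ell h)|\ge4^{\ell-1}e^{-9\ell/16}\ge1$. ∎

## B Auxiliary results

**Lemma B.1.** *Let $k(x,x')=\exp(-\|x-x'\|^2/2)$, let $e\in E$ be a unit vector, and let $0<\tau\le1/2$. Put*
$$s=\frac{2\tau^2}{1+\tau^2}\ge\frac32\tau^2,\qquad w(x)=\exp(-s\langle x,e\rangle^2).$$
*Let $\sigma$ be a finite signed measure on $E$ with total variation $\|\sigma\|$, and let $u=\int k(x,\cdot)\,d\sigma(x)$. Then*
$$\frac25\,u(0)^2\le\int wu\,d\sigma+2\|\sigma\|^2e^{-1/(3\tau)}.$$

*Proof.* Write $x=te+x^\perp$ and $x'=t'e+x'^\perp$ orthogonally, so that $k(x,x')=e^{-(t-t')^2/2}k(x^\perp,x'^\perp)$. Let $Z,W$ be independent standard normal variables. In the complexified reproducing kernel Hilbert space of $k$ define
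$$\psi(x)=\exp\big((\tau Z+\mathrm iW)t-st^2\big)\,k(x^\perp,\cdot).$$
Put $c=(1+\tau^2)^{-1/2}\in[4/5,1]$. Integrating first over $W$ and then over $Z$ gives
$$\begin{aligned}\mathbb E\,e^{\mathrm i\tau ZW+\tau Z(t+t')+\mathrm iW(t-t')}&=\mathbb E\,e^{\tau Z(t+t')-(t-t'+\tau Z)^2/2}\\&=e^{-(t-t')^2/2}\,\mathbb E\,e^{2\tau t'Z-\tau^2Z^2/2}\\&=c\,e^{-(t-t')^2/2+st'^2}.\end{aligned}$$
Multiplying by $e^{-s(t^2+t'^2)}k(x^\perp,x'^\perp)$ yields the identity
$$\mathbb E\big[e^{\mathrm i\tau ZW}\langle\psi(x),\psi(x')\rangle\big]=c\,w(x)\,k(x,x').\tag{8}$$

Let $F=\int\psi\,d\sigma$. We have $\mathbb E\|\psi(x)\|^3=\exp((\frac92\tau^2-3s)t^2)\le1$. This justifies Fubini's theorem below, and Minkowski's inequality gives $\mathbb E\|F\|^3\le\|\sigma\|^3$.

Integrate (8) against $\sigma$ in both variables and take real parts:
$$c\int wu\,d\sigma=\mathbb E\big[\cos(\tau ZW)\,\|F\|^2\big].$$
Next set $x=0$ in (8) and integrate in $x'$. Since $\|\psi(0)\|=1$ and $w(0)=1$, we get $c^2u(0)^2\le\mathbb E\|F\|^2$.

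The cosine is at least $1/2$ outside the event $\Omega=\{\tau|ZW|>1\}$, and
$$\Pr(\Omega)\le\Pr\big((Z^2+W^2)/2>1/\tau\big)=e^{-1/\tau}.$$
By Hölder's inequality,
$$c\int wu\,d\sigma\ge\tfrac12\mathbb E\|F\|^2-\tfrac32\mathbb E\big[\mathbf 1_\Omega\|F\|^2\big]\ge\tfrac12c^2u(0)^2-\tfrac32\|\sigma\|^2e^{-1/(3\tau)}.$$
Dividing by $c\ge4/5$ completes the proof. ∎

The next lemma collects standard facts about Gaussian kernels.

**Lemma B.2.** *Let $E=\mathbb R^d$, and let $S$ lie in a ball of radius $T\gamma$.*

1. *For $j\ge1$ and $\varphi\in L_2(\mathbb R^d)$ we have $\|G_{j\gamma}*\varphi\|_{H_\gamma}^2\le(\pi\gamma^2)^{-d/2}\|\varphi\|_2^2$.*
2. *For an integer $p\ge44T^2$, each $v\in H_\gamma$ is within $2^{-p}\|v\|_{H_\gamma}$ on $S$ of a polynomial of degree less than $p$.*
3. *If $T\lesssim1$ and $b$ is fixed, every subset of $\{\|v\|_{H_\gamma}\le n^b\}$ contains an $n^{-2}$-net $\mathcal N$ for the supremum norm on $S$ with $\log|\mathcal N|\lesssim1$.*

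*Proof.* The Fourier transforms of $k_\gamma(0,\cdot)$ and $G_{j\gamma}$ are $\hat k(\xi)=(\pi\gamma^2)^{d/2}e^{-\gamma^2|\xi|^2/4}$ and $e^{-j^2\gamma^2|\xi|^2/8}$. The first claim follows from $\|f\|_{H_\gamma}^2=(2\pi)^{-d}\int|\hat f|^2/\hat k$.

By the reproducing property, a $p$-th derivative of $v$ in a unit direction is bounded by
$$\|v\|_{H_\gamma}\gamma^{-p}\sqrt{(2p)!/p!}\le\|v\|_{H_\gamma}(2/\gamma)^p\sqrt{p!}.$$
The Taylor remainder about the center of the ball is therefore at most
$$\|v\|_{H_\gamma}\frac{(2T)^p}{\sqrt{p!}}\le\|v\|_{H_\gamma}\big(2T\sqrt{e/p}\big)^p\le2^{-p}\|v\|_{H_\gamma}.$$

For the third claim choose $p\ge44T^2$ with $p\lesssim1$ and $2^{-p}n^b\le n^{-2}/4$. The approximating polynomials are bounded by $2n^b$ on $S$ and lie in a space of dimension at most $p^d$. The volume bound for covering numbers finishes the proof. ∎

The last lemma is the classical Vandermonde computation for Gaussian interpolation on a lattice.

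**Lemma B.3.** *Let $0<h\le1$, $\omega=e^{-h^2}$, $K=(\omega^{(i-j)^2})_{i,j=0}^N$ and $\Pi=\prod_{i=1}^N(1-\omega^{2i})^{-1}$. Then all eigenvalues of $K$ are at least $e^{-\pi^2/(4h^2)}$, and*
$$(K^{-1})_{00}=(K^{-1})_{NN}=\Pi,\qquad|(K^{-1})_{N0}|=\omega^N\Pi.$$
*Moreover, let $u(t)=\sum_{j=0}^Na_je^{-(t-jh)^2}$ vanish at $0,h,\dots,(N-1)h$ and equal one at $Nh$. Then, for integers $\ell\ge1$,*
$$|u(-\ell h)|=\omega^{\ell^2+N}\prod_{i=1}^{\ell-1}\frac{1-\omega^{2(N+i)}}{1-\omega^{2i}}.$$

*Proof.* We have
$$v^\top Kv=(4\pi)^{-1/2}\int e^{-\xi^2/4}\Big|\sum_jv_je^{\mathrm ijh\xi}\Big|^2d\xi.$$
Restricting to $|\xi|\le\pi/h$ and using Parseval's identity gives the lower bound $\sqrt\pi\,h^{-1}e^{-\pi^2/(4h^2)}\|v\|^2$.

Next, $u(sh)=\omega^{s^2}Q(\omega^{-2s})$ with $Q(z)=\sum_ja_j\omega^{j^2}z^j$. The interpolation conditions force
$$Q(z)=\omega^{-N^2}\prod_{j=0}^{N-1}\frac{z-\omega^{-2j}}{\omega^{-2N}-\omega^{-2j}}=(-1)^N\omega^N\,\Pi\prod_{j=0}^{N-1}(1-\omega^{2j}z).$$
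The leading and constant coefficients give $a_N=\Pi$ and $|a_0|=\omega^N\Pi$. The vector $(a_j)$ is the last column of $K^{-1}$, and $K$ is symmetric and invariant under reversal of the indices. This gives the stated entries. Setting $z=\omega^{2\ell}$ and cancelling common factors gives the formula for $|u(-\ell h)|$. ∎
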